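# Stability with Probability One in Stochastic Optimization of Parametrized Dynamical Systems: A Sharp Condition on Frequency Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) on randomly sampled frequencies minimizes the $\mathcal H_2$ norm of a parametrized system without solving matrix equations. Den Boef, Maubach, Schilders and van de Wouw showed that its iterates stay in a sub-level set, and hence remain stable, with probability $1-\delta$ if the sum of the squared step sizes is of order $\delta$. We first sharpen their bound, under the same assumptions, to one with an optimal leading constant. We then remove $\delta$ under an additional assumption: the gradient integrand is bounded, and Lipschitz in the parameter, in a Hölder–Zygmund norm of order $\beta$ in the normalized frequency. A multilevel control variate keeps the estimator unbiased and costs on average at most three extra frequency evaluations per iteration. If $\beta>(q-1)/(q+1)$ and the step sizes are small in $\ell^q$, every realization stays in the sub-level set. For $\beta>1$, which covers smooth, internally stable state-space families on compact sub-level sets, constant steps are admissible and the averaged squared gradient norm is $O(1/N)$. For non-increasing steps, we determine exactly the pairs $(\beta,q)$ for which an unbiased estimator using linearly many samples of the integrand can give such a guarantee.

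## 1 Introduction

Fixed-order controller design, observer design and model reduction all lead to the minimization of

$$c(\mu)=\tfrac12\|G(\mu)\|_{\mathcal H_2}^2 \tag{1}$$

over the parameter $\mu$ of a linear time-invariant system. When the state dimension is large, the exact gradient is too expensive. Den Boef et al. [1] proposed to estimate it from a few random frequencies and to run SGD. These samples do not reveal that an iterate has become unstable, so stability must be guaranteed in advance.

The main theorem of [1], which adapts an argument of [2], gives such a guarantee with probability $1-\delta$. Its step sizes must be square-summable, and they must shrink to zero with $\delta$. Some risk is unavoidable with that estimator: in a scalar example (Section 7), every non-summable step size policy causes instability with positive probability.

Later results on related problems also retain a failure probability. Li and Xie [3] keep stochastic policy gradient iterates stable in the linear quadratic regulator, with complexity polylogarithmic in $1/\delta$. Lam and Meesena [4] prove high-probability confinement to a sub-level set. A quadrature rule that is refined as the iterations proceed avoids the risk, but its cost per iteration grows without bound.

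Other methods reduce the sampling error at a fixed cost. Low-discrepancy sampling gives convergence for decreasing steps [5]. Aggregated gradient methods allow constant steps for finite sums [6, 7], and have been applied to fixed quadrature rules [8], which leave a bias. Closest to this work are two methods that reuse old samples of an integrand. The continuous stochastic gradient method [9] converges asymptotically with constant steps, using projection onto a compact convex set. Least-squares control variates [10] give convergence rates for strongly convex costs. In our setting the cost is non-convex, and no projection onto the stable parameters is available.

The contributions of this paper are the following.

1. For the algorithm and assumptions of [1], we prove a smaller bound on the failure probability, with an optimal leading constant (Theorem 1).
2. For an integrand with frequency regularity of order $\beta$, we give an unbiased estimator whose failure probability is zero if the steps are small in $\ell^q$ and $\beta>(q-1)/(q+1)$ (Theorem 2). Thus $\beta>1/3$ permits square-summable steps, and $\beta>1$ permits constant steps. This pursues a direction raised in [1, Section 8]: variance reduction by interpolation that retains a stability guarantee.
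3. We prove that the threshold is exact, including its boundary cases, for non-increasing steps and unbiased estimators that use linearly many values of the integrand (Theorem 3).

Section 2 states the problem, and Section 3 treats the estimator of [1]. The new estimator is constructed in Section 4 and analyzed in Section 5. Sections 6–8 contain the implementation, an example and concluding remarks. The longer proofs are in the appendices.

The Euclidean norm is $\|\cdot\|$, and $\|\phi\|_\infty$ is the supremum norm of a function. For a sequence $\alpha=(\alpha_k)$, $\|\alpha\|_q$ is its $\ell^q$ norm. If $q=\infty$, we read $1/q=0$ and $(q-1)/(q+1)=1$.

## 2 Problem formulation

Let $G(\mu)$, $\mu\in\mathbb R^{n_\mu}$, be a real system, not necessarily rational. We set $c(\mu)=\infty$ if $\mu$ is inadmissible or $G(\mu)$ is unstable. Fix $\mu_0$ with $c(\mu_0)<\infty$ and a tolerance $\varepsilon>0$, and let

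$$\mathcal U=\{\mu: c(\mu)<c(\mu_0)+\varepsilon\}.$$

All parameters in $\mathcal U$ give stable systems. We use the following regularity conditions from [1].

**Assumption 1.** The function $c:\mathbb R^{n_\mu}\to[0,\infty]$ is continuous. On $\mathcal U$ it is differentiable, with

$$\nabla c(\mu)=\frac1{4\pi}\int_{-\infty}^{\infty}\nabla_\mu\|G(\mu;i\omega)\|_F^2\,d\omega .$$

**Assumption 2.** There are $K,L>0$ such that $\|\nabla c(\mu)\|\le K$ and $\|\nabla c(\mu)-\nabla c(\mu')\|\le L\|\mu-\mu'\|$ for all $\mu,\mu'\in\mathcal U$.

Let $p$ be a positive, even probability density. We introduce the normalized frequency $\theta$ and the integrand $\Phi$:

$$\theta=2\int_0^{|\omega|}p,\qquad \Phi(\mu,\theta)=\frac{\nabla_\mu\|G(\mu;i\omega)\|_F^2}{4\pi p(\omega)}. \tag{2}$$

In the notation of [1], $\Phi=\operatorname{Re}f/p$. If $\omega$ has density $p$, then $\theta$ is uniform on $[0,1]$, and $\nabla c(\mu)=\int_0^1\Phi(\mu,\theta)\,d\theta$. An *evaluation* is the computation of one value of $\Phi$.

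For deterministic steps $\alpha_k\ge0$, the SGD iteration is

$$\mu_{k+1}=\mu_k-\alpha_k\hat g_k .$$

The estimator of [1] uses $M$ independent uniform samples $\theta_{k,m}$:

$$\hat g_k=\frac1M\sum_{m=1}^M\Phi(\mu_k,\theta_{k,m}). \tag{3}$$

Write $g_k=\nabla c(\mu_k)$ and $Z_k=g_k-\hat g_k$, and let $\mathcal F_k$ be the history before iteration $k$. Two properties are required as long as the iterates have remained in $\mathcal U$:

- **(P1)** $\mathbb E[Z_k\mid\mathcal F_k]=0$.
- **(P2)** $\mathbb E[\|Z_k\|^2\mid\mathcal F_k]\le\sigma^2$.

Let $E_\infty$ be the event that $\mu_k\in\mathcal U$ for all $k$. Define $\epsilon_0>0$ by $\varepsilon=\epsilon_0+\sqrt{\epsilon_0}$. For $\alpha_k\le1/L$, the main theorem of [1] bounds the probability that the cost ever exceeds $c(\mu_0)+\varepsilon$ by

$$\frac{K^2\sigma^2+2L(K^2+\sigma^2)}{\epsilon_0}\sum_k\alpha_k^2. \tag{4}$$

We study the following question.

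*How small can the failure probability be made with a bounded average number of evaluations per iteration, and for which step sizes can it be zero?*

## 3 Stochastic gradient descent with independent samples

We begin without changing the algorithm or adding assumptions.

**Theorem 1.** Let Assumptions 1 and 2, (P1) and (P2) hold. Suppose that $\bar\alpha:=\sup_k\alpha_k\le3/(2L)$, and put $S=\sum_k\alpha_k^2$. Then

$$1-\mathbb P[E_\infty]\le\frac{\sigma^2}{\varepsilon}\min\left\{\Big(\sqrt{LS/2}+\sqrt{\bar\alpha}\Big)^2,\ \Big(L+\frac{K^2}{\varepsilon}\Big)S\right\}. \tag{5}$$

For all $L,\sigma,\varepsilon>0$, there is a sequence of $\mathcal H_2$ problems and step size policies, using (3), along which the ratio of the two sides of (5) tends to one.

*Proof.* See Appendix A.2.

Since $\epsilon_0\le\min\{\varepsilon,\varepsilon^2\}$, the second bound in (5) is always smaller than (4). The first bound does not involve $K$, and it scales as $1/\varepsilon$ where (4) scales as $1/\varepsilon^2$ for small $\varepsilon$. When $\bar\alpha\ll LS$, it reduces to the sharp value $L\sigma^2S/(2\varepsilon)$.

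## 4 Extending the estimator by a multilevel control variate

To reach failure probability zero, we use regularity in the frequency variable. For $0<\beta\le2$ and continuous $\phi:[0,1]\to\mathbb R^{n_\mu}$, define

$$\|\phi\|_{(\beta)}=\max\left\{\|\phi\|_\infty,\ \sup_{h>0,\ \theta\pm h\in[0,1]}\frac{\|\phi(\theta+h)-2\phi(\theta)+\phi(\theta-h)\|}{h^\beta}\right\}.$$

**Assumption 3 (regularity of order $\beta$).** For $\mu\in\mathcal U$, the function $\Phi(\mu)=\Phi(\mu,\cdot)$ extends continuously to $[0,1]$. There are $K_\beta,L_\beta>0$ such that

$$\|\Phi(\mu)\|_{(\beta)}\le K_\beta,\qquad\|\Phi(\mu)-\Phi(\mu')\|_{(\beta)}\le L_\beta\|\mu-\mu'\|\qquad(\mu,\mu'\in\mathcal U).$$

Integration over $\theta$ gives Assumption 2 with $K=K_\beta$ and $L=L_\beta$. Section 6.2 verifies Assumption 3 for two classes of systems.

Let $I_l$ be piecewise linear interpolation at the $2^l+1$ points $j2^{-l}$. Put $D_0=I_0$ and $D_l=I_l-I_{l-1}$ for $l\ge1$. For $l\ge1$, the function $D_l\phi$ vanishes on the coarser grid. At each new node it equals $-\frac12$ times a second difference with $h=2^{-l}$. Hence

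$$\phi=\sum_{l\ge0}D_l\phi\ \text{ uniformly},\qquad\|D_l\phi\|_\infty\le2^{-\beta l}\|\phi\|_{(\beta)}. \tag{6}$$

Fine levels are expensive, but they are small and vary slowly with $\mu$. We therefore recompute level $l$ only once every

$$T_l=(l+1)^2\,2^l$$

iterations. With $k_l=T_l\lfloor k/T_l\rfloor$, the approximation available at iteration $k$ is

$$\Psi_k=\sum_{l:\,T_l\le k}D_l\Phi(\mu_{k_l}).$$

Using it as a control variate in (3) gives

$$\hat g_k=\int_0^1\Psi_k(\theta)\,d\theta+\frac1M\sum_{m=1}^M\big(\Phi(\mu_k,\theta_{k,m})-\Psi_k(\theta_{k,m})\big). \tag{7}$$

The schedule depends neither on $\beta$ nor on the step sizes.

The ingredients have precedents. Periodically refreshed control variates appear in [11], the decomposition (6) is standard in multilevel and sparse grid methods [12, 13], and multiple time stepping [14] updates slow terms rarely. We bound the error of outdated terms by the distance travelled, as in [7].

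### 4.1 (P1) Unbiased estimate

The function $\Psi_k$ is determined by $\mu_0,\dots,\mu_k$, and the new samples are uniform and independent of these. The two terms containing $\Psi_k$ in (7) therefore cancel in conditional expectation, which gives (P1).

### 4.2 (P2) Bounded variance

Suppose that $\mu_0,\dots,\mu_k\in\mathcal U$. The error $Z_k$ is the integral of $\Phi(\mu_k)-\Psi_k$ minus a sample mean of the same function. By (6),

$$\|Z_k\|\le2\sum_{l\ge0}2^{-\beta l}r_{k,l},\qquad r_{k,l}=\begin{cases}K_\beta,&k<T_l,\\ \min\{2K_\beta,\ L_\beta\|\mu_k-\mu_{k_l}\|\},&k\ge T_l.\end{cases} \tag{8}$$

This gives (P2). Moreover, (8) holds for every value of the samples.

## 5 Convergence guarantees

The following theorem is the main result.

**Theorem 2.** Let $1<q\le\infty$, and let Assumptions 1 and 3 hold with

$$\beta>\frac{q-1}{q+1}.$$

There is a constant $\gamma>0$, given in (14) and depending only on $\beta$ and $q$, with the following property. If

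$$\|\alpha\|_q\le\gamma\min\left\{\frac1{L_\beta},\ \frac{\varepsilon}{K_\beta^2}\right\}, \tag{9}$$

then SGD with the estimator (7) stays in $\mathcal U$ for every $M\ge1$ and every realization of the samples. In particular, $\mathbb P[E_\infty]=1$. For all $N$,

$$c(\mu_N)+\frac12\sum_{k<N}\alpha_k\|\nabla c(\mu_k)\|^2<c(\mu_0)+\varepsilon. \tag{10}$$

If $\sum_k\alpha_k=\infty$, then also $\nabla c(\mu_k)\to0$.

*Proof.* See Appendix A.3.

For $q=2$ and small $\varepsilon$, condition (9) asks for $\sum\alpha_k^2=O(\varepsilon^2)$. The bound (4) asks for $\sum\alpha_k^2=O(\delta\varepsilon^2)$ and leaves a failure probability $\delta$.

For $\beta>1$ we may take $q=\infty$ and a constant step $\alpha$. Then (10) gives

$$\frac1N\sum_{k<N}\|\nabla c(\mu_k)\|^2\le\frac{2(c(\mu_0)+\varepsilon)}{\alpha N}.$$

Some iterate thus has gradient norm at most $\rho$ within $O(\rho^{-2})$ evaluations. For general stochastic gradient oracles in high dimension, order $\rho^{-4}$ samples are necessary under bounded variance, and order $\rho^{-3}$ under mean-square smoothness [15]. Those lower bounds assume no regularity in the sampled variable.

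We next show that no other estimator has a better threshold.

**Definition.** A *sampling estimator* accesses the system only through values of $\Phi$. It may choose the points $(\mu,\theta)$ adaptively and at random, and it may know the step sizes and all constants in the assumptions.

A pair $(\beta,q)$ is *safe* if there exist $B<\infty$, $\gamma>0$ and a sampling estimator with the following properties. For every problem satisfying Assumptions 1 and 3, and every non-increasing step sequence satisfying (9):

1. (P1) holds;
2. the first $N$ iterations use at most $BN$ evaluations, for every $N$;
3. $\mathbb P[E_\infty]=1$.

**Theorem 3.** A pair $(\beta,q)\in(0,2]\times(1,\infty]$ is safe if and only if

$$\beta\ge\frac{q-1}{q+1}\qquad\text{and}\qquad(\beta,q)\ne(1,\infty).$$

*Proof.* See Appendix B.

Square-summable steps are therefore safe exactly when $\beta\ge1/3$, and bounded steps exactly when $\beta>1$. The counterexamples are non-rational systems with one parameter and a smooth coercive cost. They satisfy the assumptions of [1], so those assumptions alone cannot support a guarantee of this kind.

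## 6 Algorithmic implementation

**Algorithm 1.** Given $\mu_0$, the steps $\alpha_k$, the density $p$ and $M\ge1$, set $\psi_l=0$ for all $l$. For $k=0,1,\dots$:

1. For each $l$ with $k\in\{T_l,2T_l,\dots\}$, compute and store $\psi_l=D_l\Phi(\mu_k)$ and its integral.
2. Draw $M$ frequencies from $p$ and form (7) with $\Psi_k=\sum_l\psi_l$.
3. Set $\mu_{k+1}=\mu_k-\alpha_k\hat g_k$.

### 6.1 Initialization

For $\beta>1$ and $q=\infty$, a one-time computation makes the step size independent of $\varepsilon$. Compute the levels $l\le J$ already at $\mu_0$, which takes $2^J+1$ evaluations. The conclusions of Theorem 2 then hold whenever $\bar\alpha\le\gamma/L_\beta$ and

$$4\bar\alpha K_\beta^2\Big(\sum_{l>J}(l+1)2^{(1/2-\beta)l}\Big)^2<\varepsilon. \tag{11}$$

This is shown at the end of Appendix A.3.

### 6.2 Designing the sampling distribution

The order $\beta$ depends on both the system and the density $p$.

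**Proposition 4.**

(a) Let $\mathcal U$ be bounded, and let $G(\mu;s)=C(\mu)(sE(\mu)-A(\mu))^{-1}B(\mu)$ with matrices of class $C^2$ near $\overline{\mathcal U}$. Suppose that $E$ is invertible and $E^{-1}A$ is Hurwitz on $\overline{\mathcal U}$. Then Assumption 3 holds with $\beta=2$ for the Cauchy density $p(\omega)=1/(\pi(1+\omega^2))$.

(b) Let $F(\mu,\omega)=\nabla_\mu\|G(\mu;i\omega)\|_F^2$. Suppose that $(1+\omega)^2F$ and $(1+\omega)^2\partial_\omega F$ are bounded and Lipschitz in $\mu\in\mathcal U$, uniformly in $\omega\ge0$. Then Assumption 3 holds with any given $\beta\in(0,1)$ for

$$p(\omega)=\tfrac\kappa2(1+|\omega|)^{-1-\kappa},\qquad\kappa=\frac{1-\beta}{1+\beta}.$$

*Proof.* See Appendix C.

In case (a), constant steps are admissible with $\gamma=1/324$. Case (b) allows oscillating factors such as those caused by delays. There, for any $b\in(0,1]$ and a suitable density, the policy $\alpha_k=a(k+1)^{-b}$ is admissible for small $a$.

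### 6.3 Computational cost

In the first $N$ iterations, the control variate uses at most

$$N\sum_{l\ge0}\frac{2^l+1}{(l+1)^22^l}<3N$$

evaluations, so the total is at most $(M+3)N$. At iteration $k$, only $O(\log k)$ levels are non-zero. Evaluating $\Psi_k$ at a sample takes $O(n_\mu\log k)$ operations, and the stored levels occupy $O(n_\mu k)$ numbers. Neither overhead depends on the state dimension.

## 7 Example

Consider the plant $\dot x=x+u+w$ with feedback $u=-\mu x$ and output $(x,u)$. The closed loop is stable for $\mu>1$, and

$$G(\mu;s)=\frac1{s+\mu-1}\begin{bmatrix}1\\-\mu\end{bmatrix},\qquad c(\mu)=\frac{1+\mu^2}{4(\mu-1)}.$$

For the Cauchy density, (2) gives

$$\Phi=\frac{(1+\omega^2)(\mu\omega^2-\mu^2+1)}{2(\omega^2+(\mu-1)^2)^2}.$$

Fix any $\mu_0>1$. On the compact set where $1\le\mu\le\mu_0$ and $\mu_0\le\omega^2\le\mu_0+1$, we have $\Phi\ge\rho$ for some $\rho>0$. If $\sum\alpha_k=\infty$, choose $N$ with $\rho\sum_{k<N}\alpha_k\ge\mu_0-1$. With positive probability, the first $MN$ samples all fall in this frequency band. SGD with (3) then reaches $\mu\le1$.

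Hence no batch size and no non-summable policy makes (3) stable with probability one. By Proposition 4(a) and Theorem 2, Algorithm 1 with a small constant step is stable in every realization and converges to the unique stationary point $\mu=1+\sqrt2$.

## 8 Concluding remarks

We sharpened the stability bound of [1] under its own assumptions. We also determined how much frequency regularity is needed to make the failure probability zero at a bounded average cost per iteration.

As in [1], the step size condition involves constants that must be estimated. For lightly damped systems, $K_\beta$ and $L_\beta$ can be much larger than $K$ and $L$, and adaptive grids may reduce this gap. Theorem 2 concerns stability and stationarity, and does not assert avoidance of saddle points.

## Appendix A. Stability guarantees

### A.1 Auxiliary results

Put $\bar c=c(\mu_0)+\varepsilon$. The following descent inequality does not assume that the next iterate is stable.

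**Lemma 5.** Under Assumptions 1 and 2, for all $\mu\in\mathcal U$ and $v\in\mathbb R^{n_\mu}$,

$$\min\{c(\mu+v),\bar c\}\le c(\mu)+\nabla c(\mu)^{\mathrm T}v+\tfrac L2\|v\|^2 .$$

*Proof.* Let $Q(t)=c(\mu)+t\nabla c(\mu)^{\mathrm T}v+\frac L2t^2\|v\|^2$. As long as the segment from $\mu$ to $\mu+tv$ lies in $\mathcal U$, integration gives $c(\mu+tv)\le Q(t)$. This proves the claim if the whole segment lies in $\mathcal U$.

Otherwise, let $t_*\in(0,1]$ be its first exit time. Continuity gives $Q(t_*)\ge\bar c>Q(0)$. Since $Q$ is convex, $Q(1)\ge\bar c$. ∎

To construct examples, we use the Poisson representation. For a bounded real function $u$ on $[0,1]$, let

$$\mathcal P[u](s)=\frac2\pi\int_0^\infty\frac{s\,u(\theta(\omega))}{s^2+\omega^2}\,d\omega .$$

This function is analytic for $\operatorname{Re}s>0$ and real for real $s$. Its real part is bounded and has boundary values $u(\theta(\omega))$ almost everywhere.

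### A.2 Proof of Theorem 1

**Step 1 · Decomposition.** Let $T$ be the first index with $\mu_T\notin\mathcal U$. For $k<T$, define

$$d_k=\alpha_k\big(1-\tfrac{L\alpha_k}2\big)\|g_k\|^2,\qquad X_k=\alpha_k(1-L\alpha_k)g_k^{\mathrm T}Z_k,\qquad Y_k=\tfrac L2\alpha_k^2\|Z_k\|^2.$$

Set all three to zero for $k\ge T$. Then $Y=\sum_kY_k$ satisfies $\mathbb EY\le L\sigma^2S/2$. Summing Lemma 5 with $v=-\alpha_k(g_k-Z_k)$ shows that

$$\varepsilon\le\sum_{k<n}(X_k-d_k)+Y\qquad\text{on }\{T\le n\}. \tag{12}$$

The $X_k$ are martingale differences. For $0\le x\le3/2$ we have $(1-x)^2\le1-x/2$. Their conditional variances therefore satisfy

$$V_k\le\min\{\bar\alpha\sigma^2d_k,\ K^2\sigma^2\alpha_k^2\}.$$

**Step 2 · The two bounds.** The Dubins–Savage inequality [16] states that, for $\lambda,b>0$,

$$\mathbb P\Big[\exists n:\ \sum_{k<n}X_k\ge b+\lambda\sum_{k<n}V_k\Big]\le\frac1{1+\lambda b}.$$

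We may assume $\bar\alpha\sigma>0$, and take $\lambda=1/(\bar\alpha\sigma^2)$. With (12) and Markov's inequality, we obtain for $0<b<\varepsilon$

$$\mathbb P[T<\infty]\le\frac{\bar\alpha\sigma^2}{b}+\frac{L\sigma^2S}{2(\varepsilon-b)}.$$

Minimizing over $b$ gives the first bound in (5).

For the second, put $x=\sum_{k<n}X_k/\varepsilon$ and $y=Y/\varepsilon$. On $\{T\le n\}$ we have $x+y\ge1$, so $x^2+2y\ge2(x+y)-1\ge1$. Therefore

$$\mathbb P[T\le n]\le\mathbb E[x^2+2y]\le\frac{K^2\sigma^2S}{\varepsilon^2}+\frac{L\sigma^2S}{\varepsilon}.$$

Now let $n\to\infty$.

**Step 3 · Sharpness.** Take the Cauchy density, $n_\mu=M=1$, $\mu_0=0$ and $\rho=\sqrt{2\varepsilon/L}$. For small $a>0$, let $\xi$ equal $\rho/a$ and $-\rho/a$ on two disjoint closed subintervals of $(0,1)$, each of length $\sigma^2a^2/(2\rho^2)$. Let it vanish elsewhere. Then $\xi$ has mean zero and variance $\sigma^2$. Define

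$$G(\mu;s)=\frac{\sqrt{2L}}{1+s}\Big(\mu+\frac{\mathcal P[\xi](s)}L\Big).$$

The function $\mathcal P[\xi]$ has only finitely many logarithmic boundary singularities, so $G(\mu)\in\mathcal H_2$. By (2), $\Phi=L\mu+\xi$ and $c(\mu)=c(0)+L\mu^2/2$.

Take $\alpha_k=a$ for $k<N=\lceil a^{-3/2}\rceil$, and $\alpha_k=0$ afterwards. The iterate stays at zero until a sample has $\xi\ne0$. If this happens for some $k<N$, it moves to $\pm\rho\notin\mathcal U$. Hence

$$\mathbb P[T<\infty]=1-\Big(1-\frac{L\sigma^2a^2}{2\varepsilon}\Big)^N.$$

As $a\to0$, we have $S\to0$ and $a/S\to0$. This probability and the first bound in (5) are then both asymptotic to $L\sigma^2S/(2\varepsilon)$. ∎

### A.3 Proof of Theorem 2

Here and in Appendix B, write $K=K_\beta$, $L=L_\beta$ and $\eta=\|\alpha\|_q$. We may assume $\eta>0$. For a scalar or vector sequence $x$, define

$$|x|_N=\Big(\sum_{k<N}\alpha_k\|x_k\|^2\Big)^{1/2}.$$

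The proof has three steps. We reduce the theorem to a bound on the accumulated error, estimate each level, and sum over the levels.

**Step 1 · Reduction.**

**Lemma 6.** Let $\alpha_k\le1/(2L)$ and $0\le R<\sqrt\varepsilon$. Suppose that

$$|Z|_N\le\tfrac12|\hat g|_N+R \tag{13}$$

whenever $\mu_0,\dots,\mu_{N-1}\in\mathcal U$. Then all iterates lie in $\mathcal U$ and (10) holds. If $\sum\alpha_k=\infty$, then $g_k\to0$.

*Proof.* Assume inductively that $\mu_0,\dots,\mu_{N-1}\in\mathcal U$. For $k<N$, Lemma 5 gives

$$\min\{c(\mu_{k+1}),\bar c\}\le c(\mu_k)+\frac{\alpha_k}2\Big(\|Z_k\|^2-\|g_k\|^2-(1-L\alpha_k)\|\hat g_k\|^2\Big).$$

By (13), $|Z|_N^2\le\frac12|\hat g|_N^2+2R^2$. Summation yields

$$\min\{c(\mu_N),\bar c\}+\tfrac12|g|_N^2\le c(\mu_0)+R^2<\bar c.$$

Thus $\mu_N\in\mathcal U$, and (10) follows.

Next, (13) gives $|\hat g|_N\le2|g|_N+2R$. Both $\sum\alpha_k\|g_k\|^2$ and $\sum\alpha_k\|\hat g_k\|^2$ are therefore finite. The bound

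$$\big|\|g_{k+1}\|^2-\|g_k\|^2\big|\le2L\alpha_k\|g_k\|\|\hat g_k\|+L^2\alpha_k^2\|\hat g_k\|^2$$

is summable in $k$, so $\|g_k\|^2$ converges. If $\sum\alpha_k=\infty$, the limit must be zero. ∎

**Step 2 · One level.** Suppose that $\mu_0,\dots,\mu_{N-1}\in\mathcal U$, and fix $l$. Split the indices $k<N$ into the periods $I=[jT_l,(j+1)T_l)\cap[0,N)$. Put

$$A_I=\sum_{k\in I}\alpha_k,\qquad\tau_l=\frac{2^{\beta l}}{8L(l+1)^2},\qquad b_l=(l+1)^42^{(1-\beta)l}.$$

By (9), $T_l\eta/\tau_l\le8\gamma b_l$. We estimate the terms $r_{k,l}$ of (8) on three kinds of periods.

*The first period* ($j=0$). Hölder's inequality gives $A_I\le T_l^{1-1/q}\eta$. Its contribution to $|r_{\cdot,l}|_N^2$ is at most $K^2T_l^{1-1/q}\eta$.

*Short periods* ($j\ge1$ and $A_I\le\tau_l$). For $k\in I$, the Cauchy–Schwarz inequality gives

$$\|\mu_k-\mu_{jT_l}\|^2\le A_I\sum_{i\in I}\alpha_i\|\hat g_i\|^2.$$

Hence

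$$\sum_{k\in I}\alpha_kr_{k,l}^2\le L^2A_I^2\sum_{i\in I}\alpha_i\|\hat g_i\|^2. \tag{$*$}$$

Together, the short periods contribute at most $L^2\tau_l^2|\hat g|_N^2$.

*Long periods* ($j\ge1$ and $A_I>\tau_l$). These contribute at most $4K^2H_l$, where $H_l$ is the sum of $A_I$ over the long periods. For finite $q$, Hölder's inequality gives

$$A_I\le\tau_l^{1-q}A_I^q\le(T_l/\tau_l)^{q-1}\sum_{k\in I}\alpha_k^q,$$

so $H_l\le(8\gamma b_l)^{q-1}\eta$. For $q=\infty$, we have $A_I\le T_l\eta\le8\gamma b_l\tau_l$, so $H_l=0$ if $8\gamma b_l\le1$.

Combining the three cases,

$$|r_{\cdot,l}|_N\le KT_l^{(1-1/q)/2}\sqrt\eta+L\tau_l|\hat g|_N+2K\sqrt{H_l}.$$

**Step 3 · All levels.** Define

$$\Gamma=\sum_{l\ge0}2^{-\beta l}T_l^{(1-1/q)/2},\qquad\Lambda=\begin{cases}\Big(\sum_{l\ge0}2^{-\beta l}b_l^{(q-1)/2}\Big)^{2/(q-1)},&q<\infty,\\ \sup_lb_l,&q=\infty.\end{cases}$$

The number $\Gamma$ is finite because $(1-1/q)/2\le(q-1)/(q+1)<\beta$. For finite $q$, the hypothesis on $\beta$ is equivalent to $(1-\beta)(q-1)/2<\beta$, so $\Lambda$ is finite. For $q=\infty$, it is finite because $\beta>1$. Set

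$$\gamma=\min\left\{\frac1{8\Lambda},\ \frac1{5(\Gamma+2)^2}\right\}. \tag{14}$$

Since $\Lambda\ge1$, we have $\alpha_k\le1/(8L)$. Step 2 gives $\sum_l2^{-\beta l}\sqrt{H_l}\le\sqrt\eta$. Applying Minkowski's inequality to (8), we obtain

$$|Z|_N\le\frac14\sum_{l\ge0}\frac1{(l+1)^2}\,|\hat g|_N+2(\Gamma+2)K\sqrt\eta .$$

The coefficient of $|\hat g|_N$ is $\pi^2/24<1/2$. Thus (13) holds with

$$R^2=4(\Gamma+2)^2K^2\eta\le\tfrac45\varepsilon,$$

and Lemma 6 completes the proof. ∎

For $\beta=2$ and $q=\infty$, we have $\Lambda=81/2$ and $\Gamma<2.4$, so $\gamma=1/324$.

Under the initialization of Section 6.1, the first period of each level $l\le J$ is treated as a short period, and there are no long periods. Then (13) holds with $R=2K\sqrt{\bar\alpha}\sum_{l>J}2^{-\beta l}T_l^{1/2}$. The condition $R^2<\varepsilon$ is (11).

## Appendix B. The exact threshold

This appendix proves Theorem 3. Constants $C_\beta$ depend only on $\beta$.

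### B.1 Sufficiency

Theorem 2 covers strict inequality. It remains to treat $\beta<1$ and $q=(1+\beta)/(1-\beta)$. Here we adapt the schedule to the non-increasing steps. With $\eta/0=\infty$, define

$$n_k=\min\big\{k+1,\ (\eta/\alpha_k)^{1/(1-\beta)}\big\},\qquad J_k=\lfloor\log_2n_k\rfloor .$$

The sequence $J_k$ is non-negative and non-decreasing. Call the interval $\{k:J_k=J\}$ *stage $J$*. At its first iteration, compute all levels $l\le J$ from $2^J+1$ evaluations. During the stage, refresh level $l$ every $(J-l+1)^22^l$ iterations. Let $\Psi_k$ be the sum of these levels, and use (7). Property (P1) holds as before.

In the first $N$ iterations, only stages with $2^J\le N$ occur. Their initial computations cost at most $3N$ evaluations. The refreshes cost at most $2N\sum_{j\ge1}j^{-2}<4N$. We may therefore take $B=M+7$.

In stage $J$, we have $\alpha_k\le\eta2^{-(1-\beta)J}$. Each period of level $l\le J$ thus satisfies

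$$2^{-\beta l}A_I\le\eta\,(J-l+1)^22^{-(1-\beta)(J-l)}.$$

The right-hand side sums over $l\le J$ to at most $C_\beta\eta$. Apply $(*)$ and Minkowski's inequality within each stage, and add the squares over the stages. The outdated levels then contribute at most $C_\beta L\eta|\hat g|_N$ to $|Z|_N$.

By (6), the omitted levels $l>J_k$ contribute at most $C_\beta Kn_k^{-\beta}$ to $\|Z_k\|$. Moreover,

$$\sum_k\alpha_kn_k^{-2\beta}\le\sum_k\alpha_k(k+1)^{-2\beta}+\eta\sum_k(\alpha_k/\eta)^q\le C_\beta\eta .$$

The last step uses Hölder's inequality and $2\beta q/(q-1)=1+\beta>1$. Altogether,

$$|Z|_N\le C_\beta L\eta|\hat g|_N+C_\beta K\sqrt\eta .$$

Lemma 6 applies under (9) for a sufficiently small $\gamma$ depending only on $\beta$.

### B.2 Necessity

Let $\beta<(q-1)/(q+1)$ or $(\beta,q)=(1,\infty)$, and suppose that the pair is safe with constants $B$ and $\gamma$. We construct two problems that the estimator, with positive probability, does not distinguish. Hiding bumps in unsampled rectangles of several shapes is a classical device for lower bounds in numerical integration; see [17].

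Use the Cauchy density, $n_\mu=1$, $\mu_0=0$ and $K=L=\varepsilon=1$. Fix a non-zero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $|\chi|,|\chi'|,|\chi''|\le b$, where the small constant $b$ depends only on $\beta$ and is chosen in Step 2. For a large integer $J$, put

$$\kappa=\Big(\int\chi\Big)^2,\qquad n=2^J,\qquad W=\sum_{l=0}^J2^{(1-\beta)l},$$

$$D=\Big\lceil\frac{4n}{\kappa W}\Big\rceil,\qquad N=\Big\lfloor\frac{Dn}{2B}\Big\rfloor,\qquad a=\frac{4D^2}N.$$

Take $\alpha_k=a$ for $k<N$, and $\alpha_k=0$ afterwards. As $J\to\infty$, we have $D\asymp n/W\to\infty$, $N\asymp n^2/W$ and $a\asymp1/W\to0$. If $q$ is finite, then $\beta<1$ and

$$Na^q\asymp n^{2-(1-\beta)(1+q)}\to0.$$

Thus (9) holds for large $J$ in every case.

**Step 1 · The first problem.** Let

$$c^0(\mu)=1+\frac{(\mu-2D)^2}{8D^2},\qquad G^0(\mu;s)=\frac{2\sqrt{c^0(\mu)}}{1+s}.$$

This system has cost $c^0$ and integrand $\Phi^0(\mu,\theta)=(\mu-2D)/(4D^2)$. Its sub-level set is $\mathcal U^0=\{c^0<5/2\}$. On this set, $|\Phi^0|\le1/D$, and $\Phi^0$ has Lipschitz constant $1/(4D^2)$. Assumptions 1 and 3 hold.

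By safety, the iterates stay in the bounded set $\mathcal U^0$ almost surely. Property (P1) then gives

$$\mathbb E\mu_N=2D\big(1-(1-1/N)^N\big)>D.$$

In particular, $\mathbb P[\mu_N>D]>0$.

**Step 2 · Hidden perturbations.** For each $l\le J$, divide $[0,D]\times[0,1]$ into $Dn$ open cells, of width $\lambda_l=2^l/n$ in $\mu$ and height $2^{-l}$ in $\theta$. The first $N$ iterations use at most $Dn/2$ evaluations. At every level, at least half of the cells therefore contain no evaluation point.

There are finitely many possible families of cells. Hence there exist deterministic families $\mathcal C_l$, each with at least $Dn/2$ cells, such that the event

$$\mathcal A=\{\mu_N>D,\text{ and no evaluation in the first $N$ iterations lies in a cell of any }\mathcal C_l\}$$

has positive probability. Identify each cell with its lower left corner $(x,y)$, and set

$$\Delta(\mu,\theta)=\sum_{l=0}^J\ \sum_{(x,y)\in\mathcal C_l}\lambda_l2^{-\beta l}\,\chi\Big(\frac{\mu-x}{\lambda_l}\Big)\chi\big(2^l(\theta-y)\big).$$

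Within a level the supports are disjoint, and $\lambda_l\le1$. The level-$l$ parts of $\Delta$ and $\partial_\mu\Delta$ are thus bounded by $b^22^{-\beta l}$. Their second $\theta$-derivatives are bounded by $b^22^{(2-\beta)l}$. Consequently, the second differences of $\Delta$ and $\partial_\mu\Delta$ are at most

$$b^2\sum_{l\ge0}2^{-\beta l}\min\{4,4^lh^2\}\le C_\beta b^2h^\beta .$$

Choose $b$ so small that $\|\Delta(\mu)\|_{(\beta)}\le1/2$ and $\|\partial_\mu\Delta(\mu)\|_{(\beta)}\le1/2$ for all $\mu$. Each cell has area $1/n$, so

$$\iint\Delta\ge\sum_{l=0}^J\frac{Dn}2\,\lambda_l2^{-\beta l}\,\frac\kappa n=\frac{\kappa DW}{2n}\ge2 .$$

**Step 3 · The second problem.** Define

$$\ell(\mu,\theta)=c^0(\mu)+\int_0^\mu\Delta(x,\theta)\,dx,\qquad G^1(\mu;s)=\frac2{1+s}\exp\Big(\tfrac12\mathcal P[\log\ell(\mu,\cdot)](s)\Big).$$

The function $\ell\ge1$ is smooth, and it is independent of $\theta$ near $0$ and $1$. Thus $G^1(\mu)$ is a real system in $\mathcal H_2\cap\mathcal H_\infty$ that depends smoothly on $\mu$, and

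$$|G^1(\mu;i\omega)|^2=4\pi p(\omega)\ell(\mu,\theta).$$

Its cost is $c^1=\int_0^1\ell\,d\theta$, and its integrand is $\Phi^1=\Phi^0+\Delta$. Since $c^1\ge c^0$ and $c^1(0)=c^0(0)$, its sub-level set $\mathcal U^1$ lies in $\mathcal U^0$. For $D\ge2$, Assumptions 1 and 3 therefore hold with $K=L=1$.

Run the estimator on both problems with the same internal randomness. On $\mathcal A$, induction over the evaluations shows that both runs receive the same values during the first $N$ iterations. They reach the same point $\mu_N>D$, where

$$c^1(\mu_N)\ge1+\iint\Delta\ge3>c^1(0)+1.$$

The second run leaves $\mathcal U^1$ with positive probability, which contradicts safety. ∎

## Appendix C. Regularity of the integrand

This appendix proves Proposition 4.

(a) For the Cauchy density, $\omega=\tan\vartheta$ with $\vartheta=\pi\theta/2$. Formula (2) becomes

$$\Phi(\mu,\theta)=\tfrac14\nabla_\mu\big\|C\,(i\sin\vartheta\,E-\cos\vartheta\,A)^{-1}B\big\|_F^2 .$$

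The inverse exists on the compact set $\overline{\mathcal U}\times[0,1]$, including $\theta=1$. The functions $\Phi$ and $\partial_\theta^2\Phi$, and their first derivatives in $\mu$, are therefore continuous near this set. It follows that $\Phi$ and $\partial_\theta^2\Phi$ are bounded and Lipschitz in $\mu$ on $\overline{\mathcal U}$, uniformly in $\theta$. A second difference is at most $h^2$ times the supremum of the second derivative, which gives Assumption 3 with $\beta=2$.

(b) Put $t=1-\theta=(1+\omega)^{-\kappa}$ and $\nu=(1-\kappa)/\kappa=2\beta/(1-\beta)$. Since $\Phi=(1+\omega)^{1+\kappa}F/(2\pi\kappa)$, the hypotheses give

$$\|\Phi\|\le Ct^\nu,\qquad\|\partial_\theta\Phi\|\le Ct^{-2}.$$

In particular, $\Phi$ extends continuously by zero at $\theta=1$.

Compare its values at $t$ and $t-h\ge0$. If $h\ge t/2$, they differ by at most $2Ct^\nu\le C'h^\beta$, because $\nu\ge\beta$. If $h<t/2$, they differ by at most

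$$C'\min\{t^\nu,ht^{-2}\}\le C'h^\beta t^{\nu(1-\beta)-2\beta}=C'h^\beta .$$

Hence $\|\Phi(\mu)\|_{(\beta)}$ is uniformly bounded. The same argument applies to $(\Phi(\mu)-\Phi(\mu'))/\|\mu-\mu'\|$, which proves Assumption 3. ∎
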